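\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill $\square$ \par}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\RF}{\mathrm{RF}}

\begin{document}

\title{The Onsager Reaction as a Memory: Time-Averaged Parallel Interference
Cancellation with One Designed Transfer Function Approaches Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parallel interference canceller (PIC) for a synchronous
code-division multiple-access (CDMA) channel with random binary spreading, equal
powers and Gaussian noise, in the large-system limit. The PIC applies the same
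transfer function to every user at every stage. It has no self-coupling, no step
size and no correction term. We ask how well it can perform when the transfer
function is free. For every load, every noise level and every $\varepsilon>0$,
we construct a smooth transfer function and a number of stages, both independent
of the system size, such that the sign of each user's time-averaged estimate has
a bit error rate at most $\varepsilon$ above that of belief propagation. The
construction does not cancel the Onsager reaction. It uses the reaction as a
memory and as a clock. The transfer function is not monotone, and we obtain no
practical bound on the number of stages.

We also determine the best bit error rate of first-order detectors that generate
no reaction. On the noiseless channel, their critical load is lower than that of
the time-averaged PIC by exactly one user per chip (numerically, $1.0855$
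against $2.0855$).
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} best performance that parallel interference cancellation
can reach through the choice of its transfer function is the subject of this
paper. In the {\it parallel interference canceller (PIC)} for code-division
multiple access (CDMA), each user subtracts from its matched filter output the
interference predicted from the current estimates of the other users. It then
passes the result through a transfer function $f$. The hard-PIC \cite{VA} takes
$f$ to be the sign function, and the soft-PIC \cite{DSR} takes a hyperbolic
tangent.

Tanaka and Okada have studied the dynamics of these detectors by statistical
neurodynamics \cite{TO}. Mimura and Okada have treated an arbitrary $f$ by
generating functional analysis \cite{MO}. They found that each user sees a
Gaussian channel together with a delayed echo of its own estimates, the {\it
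Onsager reaction}. They identified this reaction as a cause of the suboptimality
of soft-PIC, and they observed that soft-PIC oscillates above a load of about
$0.6$ at $E_b/N_0=8$ dB.

The detector based on {\it belief propagation (BP)} \cite{Ka} stores earlier
iterates and uses them to subtract the reaction. Its error rate obeys a scalar
recursion \cite{BM}, whose fixed-point equation is that of Tanaka's formula
\cite{Ta}. Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu
\cite{MW} have proved that no first-order method with a fixed number of stages
does better, whatever memory it uses. Other algorithms reach the same
performance by means of a long memory \cite{Tk1} or a matrix inversion
\cite{MP}. The single-user description of first-order methods is now rigorous
\cite{WZF,Han,DGPZ}.

These optimal algorithms, however, all add something to the PIC rule. They leave
open what the rule itself can do. In the PIC, the new estimate of a user depends
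on neither its own previous estimate nor the stage number. The Onsager reaction
is the only route by which a user's past estimates can reach its future ones. It
is therefore natural to ask whether the reaction can replace the memory that the
PIC lacks. Nonmonotone transfer functions are known to improve associative
memories \cite{Mo}, but we know of no published treatment of this question.

In this paper we answer it affirmatively for the PIC read out by a time average,
which is never fed back. At every load and noise level, a single transfer
function brings the bit error rate arbitrarily close to that of BP
(Proposition \ref{prop:main}). Detectors that generate no reaction are strictly
worse at every positive noise level, and without noise they lose exactly one
user per chip (Proposition \ref{prop:rf}). The first result is an existence
theorem. Its transfer function depends on the channel and on the accuracy, and
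we make no claim about the last iterate alone.

Three familiar ideas enter the proof. A very small set of users feels only the
linear response of the others, as in the cavity method \cite{MPV}. Storage can
be traded for recomputation \cite{Sa}. A rapidly oscillating function can
imitate a random choice \cite{Yo}. The new step is a code by which a small set
of users write their observations into the reaction, read them back, and tell
the time from it.

The rest of the paper is arranged as follows. Sections \ref{sec:model} and
\ref{sec:alg} give the model and the algorithms. Section \ref{sec:process}
describes the effective single-user process. Section \ref{sec:pic} treats the
PIC, and Section \ref{sec:rf} treats reaction-free detectors. Section
\ref{sec:concl} concludes. The longer derivations are in the appendices.

\section{System Model and Notations}\label{sec:model}

There are $K$ users and $N$ chips, and the received vector is
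\begin{equation}
  \vec y=\vec A\vec b+\sigma_0\vec n .
\end{equation}
The entries of the $N\times K$ matrix $\vec A$ are independent and uniform on
$\{\pm1/\sqrt N\}$. The vector $\vec b$ is uniform on $\{\pm1\}^K$, and $\vec n$
is standard Gaussian. These three are independent, and $\sigma_0\ge0$. We put
\begin{equation}
  \vec h:=\vec A^\top\vec y,\qquad \vec J:=\vec A^\top\vec A-\vec I .
\end{equation}
The diagonal of $\vec J$ is zero. The large-system limit is $K,N\to\infty$ with
$K/N\to\beta\in(0,\infty)$. In this limit the operator norm of $\vec J$ is
bounded by a constant with probability tending to one. All functions and all
numbers of stages are fixed before the limit is taken. Superscripts denote
stages, $\I$ denotes an indicator, and $\|\cdot\|$ is the $L^2$ norm of a random
variable.

Let $B$ be uniform on $\{\pm1\}$, and let $Z=B+\xi$ with an independent
$\xi\sim\mathcal N(0,\tau)$. The minimum mean-square error and the minimum error
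probability of this scalar channel are
\begin{equation}
  \mmse(\tau):=\E[(B-\tanh(Z/\tau))^2],\qquad
  P_b(\tau):=\PP(\xi>1),
\end{equation}
and both are $0$ at $\tau=0$. They are continuous and strictly increasing, and
$\mmse(\tau)\le\tau/(1+\tau)$. The iteration
\begin{equation}\label{eq:bp}
  \tau\mapsto\sigma_0^2+\beta\,\mmse(\tau),
\end{equation}
started at $\sigma_0^2+\beta$, decreases to its largest fixed point
$\tau_\BP$. The large-system bit error rate of the BP-based detector tends to
$P_b(\tau_\BP)$ as the number of stages grows \cite{Ka,BM}.

\section{Detection Algorithms}\label{sec:alg}

\subsection{PIC}

By a {\it transfer function} we mean a smooth, compactly supported function
$f:\R\to\R$ that is not identically zero.

\begin{definition}\label{def:pic}
(PIC) Starting from $\vec x^0=\vec0$, the tentative decisions are
\begin{equation}\label{eq:pic}
  x_k^{t+1}=f\Bigl(h_k-\sum_{k'\ne k}J_{kk'}x_{k'}^t\Bigr).
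\end{equation}
The {\it time-averaged PIC} with $T$ stages decides $b_k$ by the sign of
$x_k^1+\cdots+x_k^T$. \qed
\end{definition}

Rule (\ref{eq:pic}) is that of \cite[Definition 1]{MO}, where our $x_k^t$ is
written $\tilde b_k^{(t-1)}$.

\subsection{Generic Iteration}

We need a larger class, both for comparison and as a tool in the proof.

\begin{definition}\label{def:gen}
(Generic iteration) Let the {\it coins} $\omega_k^t$ be i.i.d.\ on a finite set.
Let $\vec n^t$ be standard Gaussian vectors. All of these are independent of one
another and of the channel. Given numbers $\kappa_t\ge0$, called {\it kicks},
put $\vec x^0=\vec0$ and
\begin{equation}
  \vec u^t=\vec h-\vec J\vec x^t+\sqrt{\kappa_t}\,\vec A^\top\vec n^t,\qquad
  x_k^{t+1}=F_t(u_k^0,\ldots,u_k^t;\omega_k^t).
\end{equation}
Each $F_t(\cdot;\omega)$ is continuously differentiable with a bounded gradient.
An iteration without coins and kicks is a {\it first-order detector}. It may
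decide $b_k$ from the whole history $(u_k^0,\ldots,u_k^T)$. \qed
\end{definition}

A {\it randomized transfer function} is a function $F(u;\omega)$ that is smooth
and compactly supported in $u$, and is not identically zero for some coin value
of positive probability. It defines the generic iteration in which
$F_t=F(u^t;\omega)$ at every stage. Coins and kicks will both be absent from the
final detector.

\section{Effective Single-User Process}\label{sec:process}

\begin{definition}\label{def:process}
(Effective process) Let $B$, the coins $\omega^t$ and a centered Gaussian
sequence $\xi=(\xi^t)$ be independent. Put $Z^t:=B+\xi^t$ and $X^0:=0$, and
define recursively
\begin{align}
  D_{st}&:=\E[\xi^s\xi^t]
   =\sigma_0^2+\beta\,\E[(B-X^s)(B-X^t)]+\kappa_t\I(s=t),\label{eq:D}\\
  \Gamma_{ts}&:=\beta\,\E[\partial X^t/\partial Z^s]\qquad(s<t),\label{eq:Gamma}\\
  U^t&:=Z^t+\sum_{s<t}\Gamma_{ts}(X^s-Z^s),\label{eq:U}\\
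  X^{t+1}&:=F_t(U^0,\ldots,U^t;\omega^t).
\end{align}
In (\ref{eq:Gamma}), $X^t$ is regarded as the function of
$Z^0,\ldots,Z^{t-1}$ and the coins that these equations define. \qed
\end{definition}

We can rewrite (\ref{eq:U}) as
\begin{equation}\label{eq:cavity}
  U^t=C^t+\sum_{s=1}^{t-1}\Gamma_{ts}X^s,\qquad
  C^t:=Z^t-\sum_{s<t}\Gamma_{ts}Z^s .
\end{equation}
The {\it cavity field} $C^t$ is Gaussian given $B$, and the remaining sum is the
Onsager reaction. This is the form found in \cite{MO}. Note that the output
produced from $U^t$ first affects $U^{t+2}$.

\begin{lemma}\label{lem:limit}
For every generic iteration and every fixed $T$, the empirical law of
$(b_k,u_k^0,\ldots,u_k^T,x_k^1,\ldots,x_k^{T+1})$ converges in probability, in
the Wasserstein-2 distance, to the law of $(B,U^0,\ldots,U^T,X^1,\ldots,X^{T+1})$.
\qed
\end{lemma}

This is a known consequence of state evolution. Appendix \ref{app:limit} gives
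the reduction. The error probability of a decision rule in the effective process
is thus its large-system bit error rate, provided that its decision boundary has
probability zero.

We collect four elementary properties. Write $D_{\le t}$ for
$(D_{rs})_{r,s\le t}$. Part (d) is the optimality of BP \cite{CMW,MW}, expressed
through a sufficient statistic as in \cite{Tk2}.

\begin{lemma}\label{lem:basic}
(a) For $r\le t$, we have
$\beta\,\E[\xi^rX^{t+1}]=\sum_{s\le t}D_{rs}\Gamma_{t+1,s}$.

(b) For a transfer function, randomized or not, and any kicks, every $D_{\le t}$
is positive definite. Given $B$ and the $\xi^s,\omega^s$ with $s<t$, the field
$U^t$ is Gaussian. Its conditional variance is that of $\xi^t$, which is positive
and at least $\kappa_t$.

(c) Fix the kicks and the law of the coins. Suppose that the functions $F_t$ and
their gradients converge locally uniformly, with uniformly bounded gradients.
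Then $D$ and $\Gamma$ converge, and the process converges in law and in second
moments, up to any fixed stage.

(d) Let $\tau_t:=\min\{\vec\alpha^\top D_{\le t}\vec\alpha:\sum_s\alpha_s=1\}$,
and let $\bar Z=\sum_s\alpha_sZ^s$ for a minimizer. Then $\bar Z$ is sufficient
for $B$ given $Z^0,\ldots,Z^t$ and the coins, and $\tau_t\ge\tau_\BP$. Hence no
decision based on these variables has error probability below $P_b(\tau_\BP)$.
\qed
\end{lemma}

\begin{IEEEproof}
Part (a) is Gaussian integration by parts.

For (b), suppose that $B-X^0,\ldots,B-X^t$ are linearly independent in $L^2$,
which is true for $t=0$. Then $D_{\le t}$ is positive definite, and the
statement about $U^t$ follows from (\ref{eq:D}) and (\ref{eq:U}). The
conditioning variables determine $B-X^0,\ldots,B-X^t$. They do not determine
$X^{t+1}$, because some $F(\cdot;\omega)$ is continuous and nonconstant. This
continues the induction.

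For (c), use induction on $t$. Represent $(\xi^0,\ldots,\xi^t)$ as
$D_{\le t}^{1/2}$ times a fixed standard Gaussian vector, and apply dominated
convergence to (\ref{eq:D}) and (\ref{eq:Gamma}).

For (d), put $\bar\xi=\bar Z-B$. Minimality gives $\E[\bar\xi\xi^s]=\tau_t$ for
all $s\le t$. The differences $Z^s-\bar Z$ are therefore independent of
$(B,\bar Z)$, which proves sufficiency. If $\sum_s\alpha_s=1$, then (\ref{eq:D})
gives
\begin{equation}\label{eq:affine}
  \vec\alpha^\top D\vec\alpha=\sigma_0^2
  +\beta\,\E\Bigl[\Bigl(B-\sum_s\alpha_sX^s\Bigr)^2\Bigr]
  +\sum_s\alpha_s^2\kappa_s .
\end{equation}
Thus $\tau_0\ge\sigma_0^2+\beta$ and
$\tau_{t+1}\ge\sigma_0^2+\beta\,\mmse(\tau_t)$. Comparison with (\ref{eq:bp})
gives $\tau_t\ge\tau_\BP$.
\end{IEEEproof}

\section{Analysis of the Time-Averaged PIC}\label{sec:pic}

\subsection{Bit Error Rate}

The following is our main result.

\begin{proposition}\label{prop:main}
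Let $\beta>0$, $\sigma_0\ge0$ and $\varepsilon>0$. There are a transfer function
$f$ and an integer $T$, depending only on $(\beta,\sigma_0,\varepsilon)$, such
that the PIC (\ref{eq:pic}) satisfies
\begin{equation}
  \frac1K\,\#\Bigl\{k:\ b_k\sum_{t=1}^Tx_k^t\le0\Bigr\}
  \le P_b(\tau_\BP)+\varepsilon
\end{equation}
with probability tending to one in the large-system limit. \qed
\end{proposition}

By Lemma \ref{lem:basic}(d), $P_b(\tau_\BP)$ is the optimum even for detectors
with stage-dependent functions and full memory.

The idea is as follows. A few randomly chosen users, which we call {\it
carriers}, emit very large codewords that describe their cavity fields. They are
so rare that the other users hardly notice the codewords. By (\ref{eq:cavity}),
a carrier later receives a large echo. The position of the echo reveals the
stage number and the carrier's earlier cavity fields, and the small remainder is
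the new cavity field. A carrier can therefore compute its posterior mean. If the
network is restarted many times, every user is a carrier equally often on
average, and the summed output performs one step of (\ref{eq:bp}). A still rarer
set of carriers times these restarts and observes the whole procedure, which
gives the next step.

\subsection{The Reaction as a Memory and a Clock}

\begin{definition}\label{def:design}
(Design) A {\it design} consists of a transfer function $f$, an integer
$T\ge2$, weights $w_1,\ldots,w_T$, and kicks $\kappa_t$. The kicks vanish for
$t\le4$ and for $t>T$, and no two consecutive kicks are positive. The {\it
error} of the design is $\E[(B-\sum_tw_tX^t)^2]$ in its effective process. The
design is {\it readable} if $w_t\kappa_t=0$ for all $t$. It is {\it uniform} if
all the weights equal one positive number. It is {\it regular} if
\begin{align}
  &\sum_{s\in S}\Gamma_{ts}\ne0
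   &&\text{for }2\le t\le T+2\text{ and }\emptyset\ne S\subset\{1,\ldots,t-1\},
   \label{eq:reg1}\\
  &\Gamma_{t,t-1}\ne\Gamma_{21}&&\text{for }3\le t\le T+2.\label{eq:reg2}
\end{align}
\qed
\end{definition}

Condition (\ref{eq:reg1}) ensures that no echo is lost. Condition
(\ref{eq:reg2}) distinguishes a codeword emitted at the first stage from one
emitted later.

\begin{lemma}\label{lem:regular}
Every design can be made regular by changing $f$ alone, with an arbitrarily
small change of its error. \qed
\end{lemma}

The next lemma is the core of the construction. Part (i) says that the carriers
can produce the kicks on schedule. Part (ii) says that they can evaluate any
bounded Lipschitz function of their history.

\begin{lemma}\label{lem:memory}
Consider a regular design, a Lipschitz function $\Phi:\R^{T+1}\to[-1,1]$ and
$\varepsilon>0$. For small $\delta>0$ there are randomized transfer functions
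$F_\delta$ and constants $c_\delta>0$ with the following properties. Mark by a
hat the effective process of $F_\delta$ {\it without kicks}. As $\delta\to0$,

(i) $(B,\hat X^1,\ldots,\hat X^T)$ converges in law to $(B,X^1,\ldots,X^T)$;

(ii) the sum $\hat S:=\hat X^1+\cdots+\hat X^{T+3}$ satisfies
\[
  \limsup_{\delta\to0}\E\bigl[(B-c_\delta\E[\hat S\mid B,\hat\xi])^2\bigr]
  \le\E\bigl[(B-\Phi(Z^0,\ldots,Z^T))^2\bigr]+\varepsilon .
\]
\qed
\end{lemma}

The conditional expectation in (ii) is an average over the coins. The last two
lemmas remove the coins and turn this average into a time average.

\begin{lemma}\label{lem:coins}
Fix a randomized transfer function, kicks and an integer $T$. There is a
uniformly bounded sequence of transfer functions for which, with the same kicks,
$(B,X^1,\ldots,X^T)$ converges in law to the corresponding vector of the
randomized process. \qed
\end{lemma}

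\begin{lemma}\label{lem:repeat}
Consider the effective process of a randomized transfer function without kicks.
Let $H\ge5$, $c>0$, $S:=X^1+\cdots+X^H$ and
$m:=\E[(B-c\,\E[S\mid B,\xi])^2]$. For every $\varepsilon>0$ there are a
readable design and a uniform design, each with error at most $m+\varepsilon$.
\qed
\end{lemma}

Lemmas \ref{lem:regular}--\ref{lem:repeat} are proved in Appendices
\ref{app:regular}--\ref{app:repeat}.

\subsection{Derivation of Proposition \ref{prop:main}}

Let $m_*$ be the infimum of the errors of readable designs, and put
$\tau_*:=\sigma_0^2+\beta m_*$. Zero weights show that $m_*\le1$. By Lemma
\ref{lem:regular}, there are regular readable designs with error $m$ arbitrarily
close to $m_*$. For such a design put
\[
  Z:=Z^0+\sum_{t=1}^Tw_t(Z^t-Z^0).
\]
By (\ref{eq:affine}) and readability, $Z-B$ is Gaussian with variance
$\tau=\sigma_0^2+\beta m$, and $\tau>0$ by Lemma \ref{lem:basic}(b). Apply Lemma
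\ref{lem:memory} with $\Phi=\tanh(Z/\tau)$, and then Lemma \ref{lem:repeat} with
$H=T+3$. This gives readable designs and uniform designs whose errors exceed
$\mmse(\tau)$ by as little as we please. Letting $m\to m_*$, we find that the
infimum of the errors in each of the two classes is at most $\mmse(\tau_*)$.

In particular, $\tau_*\le\sigma_0^2+\beta\,\mmse(\tau_*)$. Since also
$\tau_*\le\sigma_0^2+\beta$, monotonicity shows that $\tau_*$ lies below every
iterate of (\ref{eq:bp}). Hence $\tau_*\le\tau_\BP$. Using Lemma
\ref{lem:regular} again, we obtain a sequence of regular uniform designs whose
errors have upper limit at most $\mmse(\tau_\BP)$.

For each of these designs put $Y=\sum_tw_tX^t$. With $\tau_T$ and $\bar Z$ as in
Lemma \ref{lem:basic}(d),
\[
  \E[(B-Y)^2]=\mmse(\tau_T)+\|Y-\tanh(\bar Z/\tau_T)\|^2,
  \qquad\tau_T\ge\tau_\BP .
\]
Along the sequence, $\tau_T$ therefore tends to $\tau_\BP$ and the last term
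tends to zero. So $BY$ converges in law to $B$ times the posterior mean of the
scalar channel with variance $\tau_\BP$. (This product is $1$ if $\tau_\BP=0$.)
It follows that one regular uniform design satisfies
\begin{equation}\label{eq:closed}
  \PP\Bigl(B\sum_{t=1}^TX^t\le0\Bigr)<P_b(\tau_\BP)+\varepsilon .
\end{equation}

The event in (\ref{eq:closed}) is closed, so its probability is upper
semicontinuous under convergence in law. By Lemma \ref{lem:memory}(i),
inequality (\ref{eq:closed}) holds for some randomized transfer function without
kicks. By Lemma \ref{lem:coins}, it holds for some transfer function without
coins or kicks. That iteration is (\ref{eq:pic}), and Lemma \ref{lem:limit}
completes the proof. \qed

\section{Analysis of Reaction-Free Detectors}\label{sec:rf}

\subsection{Bit Error Rate and Critical Load}

We call a first-order detector with $T$ stages {\it reaction-free} if
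$\Gamma_{ts}=0$ for all $s<t\le T$. Its fields are then $U^t=Z^t$, so it sees
Gaussian channels without any correction term. The BP-based detector and the
reaction-cancelling PIC of \cite{TO,MO} are not of this kind, since they
generate a reaction and then subtract it. Put
\begin{equation}
  v(\tau):=\Bigl(\frac1{\mmse(\tau)}-\frac1\tau\Bigr)^{-1},\quad v(0):=0,
  \qquad\beta_\BP:=\min_{\tau>0}\frac{\tau}{\mmse(\tau)} .
\end{equation}
The ratio $\tau/\mmse(\tau)$ tends to infinity at $0$ and at $\infty$, so $v$ is
continuous and the minimum exists. Numerically, $\beta_\BP\approx2.0855$
\cite{JGMS}. Let $\tau_\RF$ be the largest solution of
$\tau=\sigma_0^2+\beta v(\tau)$.

\begin{proposition}\label{prop:rf}
The infimum of the error probability in the effective process, over all
reaction-free first-order detectors and all decisions based on the history, is
$P_b(\tau_\RF)$. If $\sigma_0>0$, then $\tau_\RF>\tau_\BP$. If $\sigma_0=0$,
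then
\[
  \tau_\BP=0\iff\beta<\beta_\BP,\qquad
  \tau_\RF=0\iff\beta<\beta_\BP-1 .
\]
\qed
\end{proposition}

The function $v$ and the functions (\ref{eq:df}) that attain it are those of the
divergence-free estimator of Ma and Ping \cite{MP}. The point here is that
neither memory nor a read-out from the history improves on them.

Consider a noiseless channel with $\beta_\BP-1\le\beta<\beta_\BP$. The
time-averaged PIC can make its bit error rate arbitrarily small, whereas
reaction-free detectors have a common positive error floor. Thus the time
average alone cannot account for Proposition \ref{prop:main}.

\subsection{Derivation of Proposition \ref{prop:rf}}

Let $Z=B+\xi$ have noise variance $\tau>0$. Put $m=\mmse(\tau)$ and
$\lambda=m/(\tau-m)$. Let $Y$ be a square-integrable function of $Z$ and of
independent randomness, with $\E[Y\xi]=0$. Since
$B-Y-\lambda\xi=(1+\lambda)B-(Y+\lambda Z)$, we have
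\begin{equation}\label{eq:v}
  \E[(B-Y)^2]=\E[(B-Y-\lambda\xi)^2]-\lambda^2\tau
  \ge(1+\lambda)^2m-\lambda^2\tau=v(\tau).
\end{equation}
Equality holds for $Y=f_\tau(Z)$, where
\begin{equation}\label{eq:df}
  f_\tau(z):=(1+\lambda)\tanh(z/\tau)-\lambda z,\qquad\E[f_\tau'(Z)]=0 .
\end{equation}
If $\tau'<\tau$, we can produce $Z$ by adding independent noise to a channel of
variance $\tau'$. The variable $f_\tau(Z)$ is uncorrelated with the noise of
that channel, so (\ref{eq:v}) gives $v(\tau')\le v(\tau)$. Also $v\le1$, because
$m\le\tau/(1+\tau)$. Hence the iteration $\tau\mapsto\sigma_0^2+\beta v(\tau)$,
started at $\sigma_0^2+\beta$, decreases to $\tau_\RF$.

Now take a reaction-free detector and $t<T$. By Lemma \ref{lem:basic}(a), every
linear combination of $X^0,\ldots,X^{t+1}$ is uncorrelated with
$\xi^0,\ldots,\xi^t$. Apply (\ref{eq:v}) to the statistic $\bar Z$ of Lemma
\ref{lem:basic}(d), and use (\ref{eq:affine}). This gives
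$\tau_{t+1}\ge\sigma_0^2+\beta v(\tau_t)$. Therefore $\tau_T\ge\tau_\RF$, which
is the lower bound. Conversely, the choice $X^{t+1}=f_{D_{tt}}(U^t)$ gives, by
induction, $\Gamma=0$ and $D_{t+1,t+1}=\sigma_0^2+\beta v(D_{tt})$. The error
probability of the sign of $U^T$ then tends to $P_b(\tau_\RF)$.

Since $v>\mmse$ on $(0,\infty)$, we have $\tau_\RF\ge\tau_\BP$, with strict
inequality when $\tau_\BP>0$. Finally let $\sigma_0=0$. A positive fixed point
of (\ref{eq:bp}) is a solution of $\tau/\mmse(\tau)=\beta$. A positive solution
of $\tau=\beta v(\tau)$ is a solution of $\tau/\mmse(\tau)=\beta+1$. The ratio
has range $[\beta_\BP,\infty)$, which gives both equivalences. \qed

\section{Conclusion}\label{sec:concl}

We showed that the time-averaged PIC, with one suitably designed transfer
function, approaches the bit error rate of BP at every load and noise level in
the large-system limit. The Onsager reaction supplies the memory and the stage
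counter that the updating rule lacks. We also found the exact performance of
reaction-free detectors, which on the noiseless channel support one user per
chip fewer.

Our construction uses a hierarchy of widely separated scales and is not a
practical receiver. It does not determine how many stages are necessary, what a
monotone transfer function can achieve, or whether a single transfer function
can do without the time average.

\appendices

\section{Derivation of Lemma \ref{lem:limit}}\label{app:limit}

We use state evolution for rectangular matrices with independent entries
\cite[Sec.~2.3]{WZF}, in the following form. Take side information in $\R^K$ and
in $\R^N$ that is independent of $\vec A$ and has i.i.d.\ rows, with Gaussian or
finitely supported components. Consider
\begin{equation}\label{eq:amp}
  \vec p^t=\vec A\vec e^t
   -\beta\sum_{s<t}\E\Bigl[\frac{\partial e^t}{\partial\xi^s}\Bigr]\vec r^s,
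  \qquad
  \vec\xi^t=\vec A^\top\vec r^t
   -\sum_{s\le t}\E\Bigl[\frac{\partial r^t}{\partial p^s}\Bigr]\vec e^s .
\end{equation}
Here $\vec e^t$ is a componentwise Lipschitz function of
$\vec\xi^0,\ldots,\vec\xi^{t-1}$ and the side information, and $\vec r^t$ is one
of $\vec p^0,\ldots,\vec p^t$ and the side information. The expectations refer
to centered Gaussian sequences, independent of the side information, with
$\E[p^sp^t]=\beta\,\E[e^se^t]$ and $\E[\xi^s\xi^t]=\E[r^sr^t]$. If these
covariance matrices are nonsingular, then the empirical law of the rows of
$\vec\xi^0,\ldots,\vec\xi^T$ and the side information converges to this law in
the Wasserstein-2 distance.

We reduce to (\ref{eq:amp}) by a change of variables, as in \cite{CMW,MW}. Put
\[
  \vec e^t=\vec b-\vec x^t,\quad
  \vec p^t=\vec A\vec e^t+\sum_{s<t}\Gamma_{ts}\vec r^s,\quad
  \vec r^t=\vec p^t+\sigma_0\vec n+\sqrt{\kappa_t}\,\vec n^t,\quad
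  \vec\xi^t=\vec A^\top\vec r^t-\vec e^t,
\]
and $\vec z^t=\vec b+\vec\xi^t$. Then $\vec z^t-\vec x^t=\vec A^\top\vec r^t$,
and consequently
\[
  \vec u^t=\vec z^t+\sum_{s<t}\Gamma_{ts}(\vec x^s-\vec z^s).
\]
Thus $x_k^t$ is the same function of the $z_k^s$ and the coins as $X^t$ is of
the $Z^s$ and the coins. By (\ref{eq:Gamma}), the recursion is an instance of
(\ref{eq:amp}), and its covariance is (\ref{eq:D}). This proves the lemma when
the variables $B-X^t$ are linearly independent.

In general we perturb the iteration, following \cite{BMN}. Add $\eta$ times a
fresh random sign to each output. The variables $B-X^t$ are then linearly
independent. With probability tending to one, the iterates change by
$O(\eta\sqrt K)$ in Euclidean norm, because $\vec J$ is bounded and the $F_t$
are Lipschitz. The effective process converges as $\eta\to0$ by Lemma
\ref{lem:basic}(c), whose proof does not use the present lemma. \qed

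\section{Derivation of Lemma \ref{lem:regular}}\label{app:regular}

The kicks and $T$ are fixed throughout. We find one regular transfer function
$g$, and then interpolate analytically between $f$ and $g$.

First consider the linear rule $X^{t+1}=-U^t$. Here
$U^t=\sum_{s\le t}\varrho_{ts}Z^s$ with $\varrho_{tt}=1$, and for $s<t$,
\[
  \Gamma_{ts}=-\beta\varrho_{t-1,s},\qquad
  \varrho_{ts}=-\Gamma_{ts}+\beta^{-1}\sum_{s<r<t}\Gamma_{tr}\Gamma_{rs}.
\]
By induction, $\Gamma_{ts}<0$ and $\varrho_{ts}>0$, and both depend only on
$t-s$. Hence $\mu_t:=\sum_{s\le t}\varrho_{ts}$ is strictly increasing in $t$.
Now $\E[\cos\theta U^t]$ is $\cos\theta\mu_t$ times a positive Gaussian factor.
These analytic functions of $\theta$ have different first positive zeros. We can
therefore fix $\theta>0$ at which their values are distinct for $1\le t\le T+1$.

Next consider the rule $g_\eta(u)=-u+\eta\theta^{-1}\sin\theta u$. In its
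effective process,
\[
  \Gamma_{t,t-1}=\beta\bigl(-1+\eta\,\E[\cos\theta U^{t-1}]\bigr).
\]
By Lemma \ref{lem:basic}(c), for small $\eta>0$ all the $\Gamma_{ts}$ with
$t\le T+2$ are negative and (\ref{eq:reg2}) holds. Let $\chi$ be smooth,
compactly supported and equal to $1$ near $0$. The functions
$g(u)=g_\eta(u)\chi(u/R)$ have derivatives bounded uniformly in $R\ge1$. By
Lemma \ref{lem:basic}(c) again, $g$ is regular for large $R$. We also take $R$
so large that $g$ is nonzero somewhere outside the support of $f$.

Put $f_\lambda=(1-\lambda)f+\lambda g$. This is a transfer function for every
real $\lambda$, so Lemma \ref{lem:basic}(b) applies. We claim that $D$ and
$\Gamma$ are real analytic in $\lambda$. Suppose that this holds for $D_{\le t}$
and for the rows of $\Gamma$ up to $t$. The map from $(Z^0,\ldots,Z^t)$ to
$(U^0,\ldots,U^t)$ is triangular with unit Jacobian, and its inverse is
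\[
  \vec Z=(\vec I-\Gamma)^{-1}(\vec U-\Gamma\vec X),\qquad
  X^0=0,\quad X^s=f_\lambda(U^{s-1}).
\]
Write $\E[(B-X^s)(B-X^{t+1})]$ for $s\le t+1$, and $\E[\xi^sX^{t+1}]$ for
$s\le t$, as integrals over $\vec U$ against the Gaussian density of $\vec Z$
given $B$. For fixed $\vec U$, each integrand extends holomorphically to a
complex neighborhood of any real $\lambda$, and the neighborhood does not depend
on $\vec U$. On a small enough neighborhood the integrands are bounded by
$Ce^{-c|\vec U|^2}$ with $c>0$. Indeed, $f$ and $g$ are bounded, and the
quadratic form in $\vec U$ has a positive definite real part. The integrals are
therefore analytic. Equation (\ref{eq:D}) and Lemma \ref{lem:basic}(a) continue
the induction.

Each of the finitely many conditions (\ref{eq:reg1}) and (\ref{eq:reg2}) asks
that an analytic function of $\lambda$ be nonzero, and each holds at
$\lambda=1$. So they all hold for all sufficiently small $\lambda>0$. The error
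is continuous at $\lambda=0$ by Lemma \ref{lem:basic}(c). \qed

\section{Derivation of Lemma \ref{lem:memory}}\label{app:memory}

Quantities without a hat belong to the given design. The constants in $O(\cdot)$
may depend on everything except $\delta$. We may assume $\varepsilon\le1$.

\subsection{Codewords and Windows}

The cavity fields (\ref{eq:cavity}) are an invertible linear function of the
$Z^t$. Hence $\Phi(Z^0,\ldots,Z^T)=\Psi(C^0,\ldots,C^T)$, where $|\Psi|\le1$ and
$\Psi$ has a Lipschitz constant $L_\Psi$ for the $\ell^1$ norm. Choose a finite
set $\mathcal A\subset\R$ with
\begin{equation}\label{eq:alphabet}
  L_\Psi\sum_{t=0}^T\|\mathrm{dist}(C^t,\mathcal A)\|\le\varepsilon/5,
\end{equation}
and let $[u]$ denote the nearest point of $\mathcal A$ to $u$, with ties broken
downward.

Choose real numbers $a_t(q)$, for $0\le t\le T+1$ and $q\in\mathcal A$, that are
linearly independent over the countable field generated by the $\Gamma_{ts}$.
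For $2\le t\le T+2$ and $q_0,\ldots,q_{t-2}\in\mathcal A$, define a {\it center
of index $t$} by
\begin{equation}
  e_t(q_0,\ldots,q_{t-2}):=\sum_{s=0}^{t-2}\Gamma_{t,s+1}\,a_s(q_s).
\end{equation}
By (\ref{eq:reg1}), all the centers are nonzero, and a center determines both
$t$ and $q_0,\ldots,q_{t-2}$. Let $\mathcal E$ be the finite set of all sums
$\sum_{s=1}^{t-1}\Gamma_{ts}\alpha_s$ with $t\le T+2$, where each $\alpha_s$ is
zero or one of the numbers $a_r(q)$. This set contains zero and all the centers.
Let $3d$ be the least distance between two distinct points of $\mathcal E$. Put
\[
  M:=\delta^{-1/8},\qquad\eta:=M\sqrt\delta=\delta^{3/8}.
\]
We call $Ma_r(q)$ a {\it codeword of type $r$}. The {\it window} of
$e\in\mathcal E$ is $\{u:|u-Me|\le dM\}$. Distinct windows are disjoint.

\subsection{The Transfer Function}

Each coin has two independent parts. The first is a {\it label}, equal to $0$,
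$1$ or $*$ with probabilities $\delta$, $\delta$ and $1-2\delta$. The second is
a fair toss. The user is a {\it carrier} if its labels at stages $0$ and $1$ are
$0$ and $1$, respectively.

Call $t$ a {\it firing index} if $\kappa_{t+1}>0$. Firing indices lie between
$4$ and $T-1$, and no two are adjacent. For a firing index $t$, let $V_t$ be the
event that the user is a carrier and that $t$ is the first firing index at which
it tosses heads. Let $V$ be the event that it is a carrier and tosses tails at
every firing index. These events are disjoint and depend only on the coins. Each
has probability a positive constant times $\delta^2$. Put
\[
  \Lambda_t:=\Bigl(\frac{\kappa_{t+1}}{\beta\,\PP(V_t)}\Bigr)^{1/2},
\]
which is of exact order $\delta^{-1}$. For other $t$ we read
$\Lambda_t\I(V_t)$ as zero.

The output for a field value $u$ is defined as follows.
\begin{itemize}
\item In the window of $0$, it is $f(u)$ if the label is $*$, and $Ma_i([u])$ if
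  the label is $i\in\{0,1\}$.
\item In the window of a center $e$ of index $t\le T+1$, it is $Ma_t([u-Me])$.
  However, if $t$ is a firing index and the toss is heads, it is $\Lambda_t$.
\item In the window of $e_{T+2}(q_0,\ldots,q_T)$, it is
  $\delta^{-4}\Psi(q_0,\ldots,q_T)$.
\item Everywhere else it is zero.
\end{itemize}
The index $t$ is read from $u$, so the rule does not depend on the stage. The
rule has finitely many jumps. We smooth them inside a set $\mathcal N$ of
Lebesgue measure at most $e^{-M}$, keeping the bound $\delta^{-4}$ on the
output. The result is $F_\delta$.

\subsection{Comparison of the Two Processes}

We couple the processes by using the same $B$ and writing $\xi=L\zeta$ and
$\hat\xi=\hat L\zeta$. Here $L$ and $\hat L$ are the lower triangular Cholesky
factors of $D$ and $\hat D$, and $\zeta=(\zeta_0,\ldots,\zeta_{T+2})$ is standard
Gaussian. We prove by induction on $t\le T+2$ that
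\begin{equation}\label{eq:ind}
  \hat D_{rs}-D_{rs}=O(\eta)\quad(r,s\le t),\qquad
  \hat\Gamma_{rs}-\Gamma_{rs}=O(\eta)\quad(s<r\le t).
\end{equation}
This is clear for $t=0$. Assume it for $t$. Since $D_{\le t}$ is positive
definite, the Cholesky factors up to $t$ differ by $O(\eta)$. Thus, for
$s\le t$,
\begin{equation}\label{eq:close}
  |\hat Z^s-Z^s|+|\hat C^s-C^s|=O(\eta(1+|\zeta|)).
\end{equation}
Moreover, by Lemma \ref{lem:basic}(b), $\hat U^s$ has a density bounded
uniformly in $\delta$. The event
\[
  G_t:=\{|\zeta|\le\sqrt M,\ \hat U^s\notin\mathcal N\text{ for all }s\le t\}
\]
therefore has a complement of probability $O(e^{-M/4})$, which is smaller than
every power of $\delta$.

We work on $G_t$ and consider stages $s\le t$. Suppose that each of
$\hat X^1,\ldots,\hat X^{s-1}$ is zero, a value of $f$, or a codeword. Then
(\ref{eq:cavity}) and (\ref{eq:ind}) give
\begin{equation}\label{eq:echo}
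  \hat U^s=Me+O(\sqrt M),\qquad
  e:=\frac1M\sum_{r<s:\ \hat X^r\text{ is a codeword}}\Gamma_{sr}\hat X^r
  \in\mathcal E .
\end{equation}
For small $\delta$, the field is then in the window of $e$ and in no other. By
(\ref{eq:reg1}), a number $a_i(q)$ has a nonzero coefficient in $e$ exactly when
$Ma_i(q)$ is among $\hat X^1,\ldots,\hat X^{s-1}$. By linear independence, the
window determines these coefficients. There are three cases.

{\it (A) All labels up to stage $t$ are $*$.} The field stays in the window of
$0$, and $\hat X^{s+1}=f(\hat U^s)$. Since $f$ is bounded and Lipschitz,
induction on $s$ gives $\hat X^{s+1}-X^{s+1}=O(\eta(1+|\zeta|))$.

{\it (B) The user is a carrier.} The fields at stages $0$ and $1$ contain no
reaction, so the first two outputs are codewords $Ma_0(q_0)$ and $Ma_1(q_1)$. By
(\ref{eq:echo}) and induction, until the user fires, its field at stage $s\ge2$
is in the window of $e_s(q_0,\ldots,q_{s-2})$. For $s\le T+1$, unless it fires
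at stage $s$, it emits $Ma_s(q_s)$, where
\begin{equation}\label{eq:symbol}
  q_s=[\hat C^s+O(M\eta)],\qquad M\eta=\delta^{1/4}.
\end{equation}
On $V_s$ it emits $\Lambda_s$ at stage $s$. At stage $s+1$, which is not a
firing index and is at most $T$, it emits one more codeword. At every stage
$r\ge s+2$ its field is $\hat\Gamma_{r,s+1}\Lambda_s+O(M)$. This is of exact
order $\delta^{-1}$ by (\ref{eq:reg1}), so it lies beyond all the windows and
the output is zero.

{\it (C) Any other user.} We claim that its field never enters the window of a
center of index at least $4$. Suppose that it does, and consider the first such
stage. Up to that stage (\ref{eq:echo}) applies, so the user has already emitted
codewords of types $0$, $1$ and $2$. Let $\hat X^{j+1}$ be its first codeword.
From stage $j+2$ on, the field is outside the window of $0$. Codewords of types
$0$ and $1$ are produced only in that window, so they must be $\hat X^{j+1}$ and
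$\hat X^{j+2}$ in some order.

The codeword of type $2$ was produced in the window of a center
$\Gamma_{21}a_0(q)$. This center involves no codeword of type $1$, so the stage
was $j+2$ and $\hat X^{j+1}=Ma_0(q)$. Comparing coefficients gives
$\Gamma_{j+2,j+1}=\Gamma_{21}$. By (\ref{eq:reg2}), $j=0$, and the user is a
carrier. This contradiction proves the claim. All outputs in case (C) are
therefore $O(M)$.

Now let $t\le T+1$. The complement of case (A) has probability $O(\delta)$. The
three cases and the bound on the complement of $G_t$ give
\begin{equation}\label{eq:L2}
  \bigl\|\hat X^{s+1}-X^{s+1}-\Lambda_s\I(V_s)\bigr\|=O(\eta),\qquad s\le t .
\end{equation}
The events $V_s$ are disjoint and independent of $(B,\zeta)$, and
\[
  \Lambda_s\PP(V_s)=O(\delta),\qquad
  \beta\Lambda_s^2\PP(V_s)=\kappa_{s+1}.
\]
Substitute (\ref{eq:L2}) into (\ref{eq:D}) for the hatted process, which has no
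kicks. The terms $\Lambda_s\I(V_s)$ supply exactly the diagonal entries
$\kappa_{s+1}$ of the design, and their cross terms are $O(\delta)$. Hence
$\hat D_{\le t+1}=D_{\le t+1}+O(\eta)$. In the same way,
$\E[\hat\xi^r\hat X^{t+1}]=\E[\xi^rX^{t+1}]+O(\eta)$ for $r\le t$. Lemma
\ref{lem:basic}(a) then gives $\hat\Gamma_{t+1,s}=\Gamma_{t+1,s}+O(\eta)$. This
completes the induction. Since $\PP(V_s)\to0$, (\ref{eq:L2}) also proves part
(i).

\subsection{The Final Output}

Put $c_\delta:=\delta^4/\PP(V)$, which is $O(\delta^2)$. On $G_{T+2}$, the
window of a center of index $T+2$ is reached only on $V$, and only at stage
$T+2$. Every other output is $O(\delta^{-1})$. On $G_{T+2}$ we therefore have
\[
  c_\delta\hat S=\frac{\I(V)}{\PP(V)}\,\Psi(q_0,\ldots,q_T)+O(\delta).
\]
By (\ref{eq:close}) and (\ref{eq:symbol}), on $V\cap G_{T+2}$,
\[
  |\Psi(q_0,\ldots,q_T)-\Psi(C^0,\ldots,C^T)|
  \le L_\Psi\sum_{t=0}^T\mathrm{dist}(C^t,\mathcal A)
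   +O(\delta^{1/4}(1+|\zeta|)).
\]
The right-hand side depends only on $(B,\zeta)$, and $V$ is independent of
$(B,\zeta)$. The complement of $G_{T+2}$ contributes $o(1)$ in $L^2$, since all
the variables involved are $O(\delta^{-2})$. Conditioning on $(B,\hat\xi)$ is
the same as conditioning on $(B,\zeta)$. Hence (\ref{eq:alphabet}) gives
\[
  \bigl\|c_\delta\E[\hat S\mid B,\hat\xi]-\Phi(Z^0,\ldots,Z^T)\bigr\|
  \le\varepsilon/5+o(1).
\]
Since $\|B-\Phi\|\le2$, part (ii) follows. \qed

\section{Derivation of Lemma \ref{lem:coins}}\label{app:coins}

Let $F$ be the randomized transfer function. Divide the circle $\R/\mathbb Z$
into arcs $I_\omega$ whose lengths are the probabilities of the coin values. Let
$\{\chi_{\ell,\omega}\}$ be a smooth partition of unity on the circle that
agrees with the indicators of these arcs outside the $1/\ell$-neighborhoods of
their endpoints. Put
\[
  f_\ell(u):=\sum_\omega\chi_{\ell,\omega}(\ell u)\,F(u;\omega).
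\]
These functions are uniformly bounded, and they are transfer functions for large
$\ell$. We mark their effective processes by a subscript $\ell$.

Suppose that $D_{\le t}$ and the rows of $\Gamma$ up to $t$ converge to those of
the randomized process. Suppose also that
$W_\ell:=(B,\xi_\ell^0,\ldots,\xi_\ell^{t-1},X_\ell^1,\ldots,X_\ell^t)$ converges
in law to the corresponding vector $W$. Both statements are trivial for $t=0$.
We can write $U_\ell^t=\mu_\ell(W_\ell)+d_\ell\zeta$, and $\xi_\ell^t$ has the
same form with another linear term. Here $\zeta$ is standard Gaussian and
independent of $W_\ell$. The linear terms converge, and $d_\ell\to d>0$ by Lemma
\ref{lem:basic}(b). For an integer $j\ne0$ and any real $\vec a$ and $a'$,
\[
  \Bigl|\E\bigl[e^{\mathrm i(\vec a\cdot W_\ell+a'\zeta
   +2\pi j\ell U_\ell^t)}\bigr]\Bigr|
  \le e^{-(a'+2\pi j\ell d_\ell)^2/2}\longrightarrow0 .
\]
Thus $(W_\ell,\zeta,\ell U_\ell^t\bmod1)$ converges in law to
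$(W,\zeta,\Theta)$, where $\Theta$ is uniform on the circle and independent of
the rest. The arc containing $\Theta$ is a fresh coin. By the continuous mapping
theorem, $(W_\ell,\xi_\ell^t,X_\ell^{t+1})$ converges in law to
$(W,\xi^t,X^{t+1})$.

The outputs are uniformly bounded and the Gaussian variances converge. Hence
$D_{\le t+1}$ and the moments $\E[\xi^rX^{t+1}]$ converge. By Lemma
\ref{lem:basic}(a) and (b), row $t+1$ of $\Gamma$ converges as well. This
continues the induction. \qed

\section{Derivation of Lemma \ref{lem:repeat}}\label{app:repeat}

Let $F$ be the randomized transfer function. We take $n$ cycles of length $P$
and put $T=nP$. For the uniform design we choose $P=H+1$ and $w_t=c/n$ for all
$t$. For the readable design we choose $P=H+2$, with $w_t=c/n$ if
$t\bmod P\in\{1,\ldots,H\}$ and $w_t=0$ otherwise. Let
$\mathcal R=\{P-1,2P-1,\ldots,nP-1\}$.

First consider exact restarts. This is the generic iteration without kicks that
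uses the zero function at the stages in $\mathcal R$ and $F$ at all others. In
its effective process $X^{jP}=0$, and by induction $\Gamma_{ts}=0$ whenever
$s<jP\le t$. Within each cycle, Definition \ref{def:process} therefore reduces
to the recursion for $F$. Let $S_j$ be the sum of the first $H$ outputs of cycle
$j$. Then $(B,S_j,\E[S_j\mid B,\xi])$ has the law of $(B,S,\E[S\mid B,\xi])$.
Given $(B,\xi)$, the $S_j$ are independent, because they use different coins. By
convexity,
\[
  \E\Bigl[\Bigl(B-\sum_tw_tX^t\Bigr)^2\Bigr]
  =\E\Bigl[\Bigl(B-\frac cn\sum_jS_j\Bigr)^2\Bigr]
  \le m+\frac{c^2}n\,\E[S^2].
\]
Fix $n$ so that the last term is below $\varepsilon/3$.

Next use $F$ at every stage, with $\kappa_t=\kappa$ for $t\in\mathcal R$ and
$\kappa_t=0$ otherwise. These kicks satisfy Definition \ref{def:design}, since
$P\ge6$. Run this iteration and the one with exact restarts on the same channel
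with the same coins. Let $\Delta_t$ be the Euclidean distance between their
vectors $\vec x^t$, divided by $\sqrt K$.

For $t\notin\mathcal R$, we have $\Delta_{t+1}\le C\Delta_t$ with probability
tending to one, where $C$ does not depend on $\kappa$. For $t\in\mathcal R$,
Lemma \ref{lem:limit} shows that $\Delta_{t+1}^2$ converges to $\E[(X^{t+1})^2]$
in the kicked process. This is $O(\kappa^{-1/2})$, because $F$ is bounded and
compactly supported, while the density of $U^t$ is at most $(2\pi\kappa)^{-1/2}$
by Lemma \ref{lem:basic}(b). Applying Lemma \ref{lem:limit} to both iterations,
we see that their errors differ by less than $\varepsilon/3$ for large $\kappa$.

Finally, Lemma \ref{lem:coins} replaces $F$ by a transfer function and changes
the error by less than $\varepsilon/3$. For $P=H+1$ the resulting design is
uniform. For $P=H+2$ the weights vanish on $\mathcal R$, so it is readable. \qed

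\end{document}
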